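\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\tn}{\widehat{\theta}_n}
\newcommand{\fnp}{\widehat{f}_n^{\,\prime}(x)}
\newcommand{\skn}{\sum_{k=1}^n}
\newcommand{\liml}{\overset{\mathcal{D}}{\longrightarrow}}

\begin{document}
\title[Recursive derivative estimation under an arbitrary design]
{Recursive estimation of the derivative of the regression function under an arbitrary design}
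\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bercu, Capderou and Durrieu proved that the derivative of the recursive Nadaraya-Watson estimator is strongly consistent and asymptotically normal when the design is i.i.d.\ with a twice differentiable density. We obtain both conclusions without these hypotheses on the design. Our estimator is a recursion on five numbers, and it works for every design under which the derivative can be consistently estimated at all. For every design and every sample size, its risk is within a constant factor of the minimax risk among all estimators, recursive or not. We also give necessary and sufficient conditions for the two limit theorems to hold for the original estimator.
\end{abstract}

\maketitle

\section{Introduction}

Sensors that monitor the environment deliver long streams of measurements, and the quantity of interest is often a speed. In valvometry, for instance, the speed at which an oyster moves its shell serves as a sign of pollution. One therefore wants an estimate of the derivative $f'$ of a regression function that is updated as the data arrive. The observation times may be deterministic, clustered or interrupted, so the guarantees should ask as little as possible of them.

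\citet{BCD} differentiated the recursive Nadaraya-Watson estimator $\wh f_n$ with kernel $K$ and bandwidth $h_n=n^{-\alpha}$. They assumed an i.i.d.\ design with density $g$, two bounded derivatives for both $f$ and $g$, and a noise with finite variance $\sigma^2$. They proved that $\fnp\to f'(x)$ a.s.\ if $0<\alpha<1/3$. For $1/5<\alpha<1/3$ and a noise with a moment of order greater than two, they showed that
\begin{equation}\label{BCDCLT}
\sqrt{nh_n^3}\bigl(\fnp-f'(x)\bigr)\liml
\cN\Bigl(0,\frac{\xi^2\sigma^2}{(1+3\alpha)g(x)}\Bigr),
\qquad \xi^2=\int K'(z)^2dz .
\end{equation}
A fixed design model is treated in \citet{BCD2}, and multivariate derivatives with general step sizes in \citet{BS}. Recursive local polynomials are studied by \citet{VV}, and recursive kernel estimators for time series by \citet{HCW}. The random design results in these papers all rest on a design density.

More is known about irregular designs when the target is $f$ itself. \citet{GP} give distribution-free consistency for a recursive estimator, and \citet{SZW} prove asymptotic normality of the non-recursive Nadaraya-Watson estimator without a density. \citet{Guerre} and \citet{Gaiffas} choose the window from the observed design. For derivatives, \citet{Li} characterized the designs that allow consistent estimation. Linear estimators that are nearly minimax for a given design go back to \citet{SY} and \citet{Donoho}. These last procedures need the whole sample.

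We have two aims. The main one is a recursive estimator of $f'(x)$ that is strongly consistent and asymptotically normal under Li's necessary condition alone, and that has the optimal rate for each individual design, whatever the order in which the points arrive. We know of no earlier recursive estimator with these properties. The second aim is to find the exact scope of the theorems of \citet{BCD} for their own estimator. We obtain the exact moment conditions, extend \eqref{BCDCLT} to $\alpha=1/5$ and, for smoother $f$, to $\alpha>1/7$, and characterize the admissible designs for the Gaussian kernel. This characterization shows that the first aim cannot be reached with that estimator.

The estimators are defined in Section \ref{sec:E}, the theorems are stated in Section \ref{sec:T}, and Section \ref{sec:X} gives examples. Appendices \ref{AppA}, \ref{AppB} and \ref{AppC} contain the proofs.

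\section{Recursive estimation of the derivative}\label{sec:E}

We observe
\[
Y_n=f(X_n)+\veps_n,\qquad n\geq1,
\]
where the real sequence $(X_n)$ is deterministic, or random and independent of the sequence $(\veps_n)$. The point $x$ is fixed and $t_n=X_n-x$. We put
\[
h_n=n^{-\alpha},\qquad \beta=\frac{1-3\alpha}{2\alpha},
\qquad\text{so that}\qquad \sqrt{nh_n^3}=h_n^{-\beta}.
\]
The values $\alpha=1/3,\,1/5,\,1/7$ correspond to $\beta=0,\,1,\,2$. For any function $\varphi$ we write $\varphi_h(z)=h^{-1}\varphi(z/h)$. The estimator $\fnp$ of \citet{BCD} is obtained by applying the quotient rule to
\[
\wh f_n(x)=\frac{\skn Y_kK_{h_k}(x-X_k)}{\skn K_{h_k}(x-X_k)} .
\]
Ratios with a zero denominator are set to zero.

Our estimator is defined for $0<\alpha<1/3$. It stores five numbers $N_n,\bar t_n,\bar Y_n,S_n,R_n$, all equal to zero for $n=0$. At step $n$ the bandwidth is
\begin{equation}\label{DEFH}
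H_n=(1+S_{n-1})^{-1/(2\beta)}.
\end{equation}
If $|t_n|>H_n$, the five numbers are left unchanged. Otherwise the observation is \emph{accepted}, and we set
\begin{gather*}
N_n=N_{n-1}+1,\qquad
\bar t_n=\bar t_{n-1}+\frac{t_n-\bar t_{n-1}}{N_n},\qquad
\bar Y_n=\bar Y_{n-1}+\frac{Y_n-\bar Y_{n-1}}{N_n},\\
S_n=S_{n-1}+\frac{N_{n-1}}{N_n}(t_n-\bar t_{n-1})^2,\qquad
R_n=R_{n-1}+\frac{N_{n-1}}{N_n}(t_n-\bar t_{n-1})(Y_n-\bar Y_{n-1}).
\end{gather*}
The step ends with a \emph{restart rule}:
\begin{equation}\label{RESTART}
\text{if } |\bar t_n|>2H_{n+1},\text{ then } N_n,\ \bar t_n,\ \bar Y_n \text{ are reset to zero.}
\end{equation}
The sums $S_n$ and $R_n$ are never reset. We estimate $f'(x)$ by
\[
\tn=\frac{R_n}{1+S_n}.
\]

The updates are those of \citet{Welford} for a least squares slope, and $S_n$ measures the information collected about that slope. Rule \eqref{DEFH} balances a squared bias $H_n^{2\beta}$ against a variance $1/S_n$, in the spirit of \citet{Guerre} and \citet{Gaiffas}. The difficulty specific to recursion is that old observations cannot be removed one by one when the window shrinks. A large cluster that has left the window biases the running means, whereas a cluster still inside it may be needed later to determine the slope. Rule \eqref{RESTART} decides between these two cases.

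\section{Theoretical results}\label{sec:T}

\subsection{Arbitrary designs}
We use the following assumptions.
\begin{itemize}
\item[$(\cA_1)$] Almost surely, $\sum_{k\geq1}(X_k-x)^2\,\rI_{|X_k-x|\leq r}=\infty$ for every $r>0$.
\item[$(\cA_2)$] The function $f$ is continuously differentiable on $[x-1,x+1]$.
\item[$(\cA_3)$] The noise is a martingale difference sequence with constant conditional variance $\sigma^2\in(0,\infty)$, and $(\veps_n^2)$ is uniformly integrable.
\end{itemize}
Any centered i.i.d.\ noise with finite positive variance satisfies $(\cA_3)$. If the design is i.i.d., or stationary and ergodic, with marginal law $\mu$, then $(\cA_1)$ says exactly that $x$ is a non-isolated point of the support of $\mu$. We begin with strong consistency.

\begin{thm}\label{T-AS}
Let $0<\alpha<1/3$. Under $(\cA_1)$, $(\cA_2)$ and $(\cA_3)$, we have $S_n\to\infty$ a.s.\ and
\[
\lim_{n\to\infty}\tn=f'(x)\qquad\text{a.s.}
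\]
Conversely, if a deterministic design violates $(\cA_1)$ and the noise is i.i.d.\ Gaussian, no estimator converges in probability to $f'(x)$ for all smooth compactly supported $f$.
\end{thm}
\begin{proof} See Appendix \ref{AppA}. The converse is essentially due to \citet{Li}. \end{proof}

Our main theorem says that asymptotic normality requires nothing more of the design.

\begin{thm}\label{T-CLT}
Let $0<\alpha<1/3$. Assume $(\cA_1)$, $(\cA_2)$, $(\cA_3)$ and
\begin{equation}\label{SMOOTH}
f'(x+t)-f'(x)=o(|t|^\beta)\qquad(t\to0).
\end{equation}
Then, both conditionally on the design and unconditionally,
\begin{equation}\label{CLT}
\sqrt{S_n}\bigl(\tn-f'(x)\bigr)\liml\cN(0,\sigma^2).
\end{equation}
Condition \eqref{SMOOTH} holds whenever $f''(x)$ exists and $1/5<\alpha<1/3$.
\end{thm}
\begin{proof} See Appendix \ref{AppB}. \end{proof}

The rate $\sqrt{S_n}$ is the right one for each design. Let $\cH_\beta$ be the class of differentiable functions with $|f'(x)|\leq1$ and $|f'(y)-f'(z)|\leq|y-z|^\beta$ for all $y,z$.

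\begin{thm}\label{T-OPT}
Let $1/5\leq\alpha<1/3$ and let the noise be i.i.d.\ $\cN(0,\sigma^2)$. There are constants $c,C>0$, depending only on $\sigma$, such that for every $n$ and all real numbers $X_1,\dots,X_n$,
\[
\frac{c}{1+S_n}\leq\inf_{\widetilde\theta}\sup_{f\in\cH_\beta}\dE\bigl[(\widetilde\theta-f'(x))^2\bigr]
\leq\sup_{f\in\cH_\beta}\dE\bigl[(\tn-f'(x))^2\bigr]\leq\frac{C}{1+S_n}.
\]
The infimum is over all estimators based on the first $n$ observations. The last inequality holds for every noise satisfying $(\cA_3)$.
\end{thm}
\begin{proof} See Appendix \ref{AppC}. \end{proof}

We now compute the rate for an i.i.d.\ design with law $\mu$. Call $x$ \emph{regular} if the distribution function of $\mu$ has a finite positive derivative at $x$, denoted by $g(x)$. If $\mu$ has a density, however rough, then $\mu$-almost every point is regular.

\begin{thm}\label{T-IID}
Let $0<\alpha<1/3$ and let the design be i.i.d.\ with law $\mu$. If $\mu([x-r,x+r])\asymp r^d$ as $r\to0$, for some $d>0$, then
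\[
S_n\asymp n^{2\beta/(2\beta+2+d)}\qquad\text{a.s.}
\]
If $x$ is regular, then $n^\alpha H_n\to\bigl(3(1-3\alpha)/(2g(x))\bigr)^\alpha$ a.s.\ and, under $(\cA_2)$, $(\cA_3)$ and \eqref{SMOOTH},
\begin{equation}\label{CLTIID}
\sqrt{nH_n^3}\bigl(\tn-f'(x)\bigr)\liml\cN\Bigl(0,\frac{3(1-3\alpha)\sigma^2}{2g(x)}\Bigr).
\end{equation}
\end{thm}
\begin{proof} See Appendix \ref{AppB}. \end{proof}

\begin{rem}
Thus the rate in \eqref{BCDCLT} is recovered with no smoothness of $g$. The kernel that corresponds to our window is Epanechnikov's, for which $\xi^2=3/2$. At equal current bandwidth, the variance in \eqref{CLTIID} is $1-9\alpha^2$ times the variance in \eqref{BCDCLT}. This compares variances only, the biases being negligible in both statements.
\end{rem}

\begin{rem}
For i.i.d.\ noise, half the average squared difference of successive accepted responses tends to $\sigma^2$ a.s., because the accepted design points tend to $x$. Hence \eqref{CLT} gives recursive confidence intervals that need no model for the design.
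\end{rem}

\subsection{Exact conditions for the Nadaraya-Watson derivative}
The assumptions here are as follows.
\begin{itemize}
\item[$(\cB_1)$] The kernel $K$ is an even Lipschitz probability density. Its derivative, set to zero where undefined, is almost everywhere continuous, and $K(z)+|K'(z)|\leq C(1+|z|)^{-5}$.
\item[$(\cB_2)$] The design is i.i.d.\ with law $\mu$, the point $x$ is regular, and $f$ is bounded, measurable and differentiable at $x$.
\item[$(\cB_3)$] The noise is i.i.d., integrable and centered, with $\sigma^2=\dE[\veps_1^2]\in(0,\infty]$.
\end{itemize}

\begin{thm}\label{T-NWAS}
Let $0<\alpha<1$ and assume $(\cB_1)$, $(\cB_2)$, $(\cB_3)$. Then $\fnp\to f'(x)$ a.s.\ if and only if
\[
\alpha<1/3\qquad\text{and}\qquad \dE\bigl[|\veps_1|^{(1-\alpha)/(1-2\alpha)}\bigr]<\infty.
\]
\end{thm}
\begin{proof} See Appendix \ref{AppA}. \end{proof}

Let $\phi$ be the standard Gaussian density, and let $g_h(y)=\int\phi_h(y-z)\mu(dz)$ be the Gaussian smoothing of $\mu$.

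\begin{thm}\label{T-NWCLT}
Let $1/7<\alpha<1/3$. Assume $(\cB_1)$, $(\cB_2)$, $(\cB_3)$ and, for some real $f_2$,
\begin{equation}\label{PEANO}
f(x+t)=f(x)+f'(x)t+f_2t^2+o(|t|^{1+\beta}).
\end{equation}
\begin{itemize}
\item[(i)] If $\sigma^2=\infty$, then $\sqrt{nh_n^3}(\fnp-f'(x))$ is not tight.
\item[(ii)] If $\sigma^2<\infty$ and $\mu$ has a density near $x$ with $g(x+t)=g(x)+\ell t+o(|t|^\beta)$ for some real $\ell$, then \eqref{BCDCLT} holds.
\item[(iii)] Let $K=\phi$, $\sigma^2<\infty$ and $f'(x)\neq0$. Unless $x$ belongs to a Lebesgue null set that depends only on $\mu$ and $\alpha$, \eqref{BCDCLT} holds if and only if
\begin{equation}\label{HEAT}
g_h(x)=g(x)+o(h^\beta)\qquad(h\to0).
\end{equation}
\end{itemize}
\end{thm}
\begin{proof} See Appendix \ref{AppB}. \end{proof}

\begin{rem}
By (ii), the existence of $f''(x)$ and $g'(x)$ and a finite variance give \eqref{BCDCLT} for $1/5\leq\alpha<1/3$, endpoint included. The bound $1/7$ cannot be reached, even for smooth $f$ (Remark \ref{R17}). We do not treat the two other estimators of \citet{BCD}, which require $g$ to be known and whose variance is never smaller.
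\end{rem}

\section{Examples}\label{sec:X}

In this section $f$ is smooth and bounded, the noise is i.i.d.\ with finite variance, $K=\phi$, and $1/5<\alpha<1/3$.

\subsection*{Deterministic and singular designs}
Measurements taken at a constant pace and folded onto one day give $X_n=n\vartheta \bmod 1$. For irrational $\vartheta$, \eqref{CLT} holds at every $x\in[0,1]$. For $X_n=x+n^{-a}$ with $a>0$, it holds if $a\leq1/2$, and $(\cA_1)$ fails if $a>1/2$. For an i.i.d.\ sample from the Cantor distribution, \eqref{CLT} holds at every point of the Cantor set, at the rate given by $d=\log2/\log3$ in Theorem \ref{T-IID}.

\subsection*{An endpoint}
For an i.i.d.\ uniform design on $[0,1]$, \eqref{CLT} holds at $x=0$ with $S_n\asymp nh_n^3$. In contrast (Remark \ref{REND}),
\begin{equation}\label{ENDPOINT}
\lim_{n\to\infty}\wh f_n^{\,\prime}(0)=\Bigl(1-\frac{2}{\pi(1-\alpha^2)}\Bigr)f'(0)\qquad\text{a.s.}
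\end{equation}

\subsection*{A rough density}
Let $\lambda_j=2^{j^2}$. For small $\eta>0$,
\[
g(y)=\frac1{2\pi}\Bigl(1+\eta\sum_{j\geq1}\lambda_j^{-\beta}\cos(\lambda_jy)\Bigr)
\]
is a positive continuous density on $[0,2\pi]$. Convolution with $\phi_h$ multiplies $\cos(\lambda y)$ by $e^{-\lambda^2h^2/2}$, and the effect of the endpoints at an interior point is exponentially small. Along $h=1/\lambda_j$, lacunarity therefore gives
\[
g_h(x)-g(x)=\frac{\eta h^\beta}{2\pi}\Bigl((e^{-1/2}-1)\cos(\lambda_jx)+o(1)\Bigr).
\]
The set $A\subset[0,2\pi]$ on which $\cos(\lambda_jx)\to0$ is null, because $\int_A\cos^2(\lambda_jx)dx$ tends to half its measure. Hence \eqref{BCDCLT} fails at almost every $x\in[0,2\pi]$ with $f'(x)\neq0$, whereas \eqref{CLTIID} holds at every interior point.

\appendix
\section{Proofs of the almost sure convergence theorems}\label{AppA}

The letters $c$ and $C$ denote positive constants that may change from line to line. In the proofs of Theorems \ref{T-AS}, \ref{T-CLT} and \ref{T-OPT}, we condition on the design and treat it as deterministic.

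The restarts divide the accepted indices $k\leq n$ into consecutive \emph{blocks}. A block is \emph{closed} if it ended with a restart; only the last block can be open. For an accepted $k\leq n$, let $c_{n,k}$ be the mean of the $t_j$, $j\leq n$, in its block, and put
\[
w_{n,k}=t_k-c_{n,k},\qquad \rho_{n,k}=\max(|t_k|,|c_{n,k}|).
\]
For the other indices put $w_{n,k}=\rho_{n,k}=0$. The sequence $(H_n)$ is nonincreasing with $H_1=1$, so $\rho_{n,k}\leq1$, $|w_{n,k}|\leq2$ and $S_n-S_{n-1}\leq4$. After every step, $|\bar t_n|\leq2H_{n+1}$. The updates compute centered sums of squares and products within each block, so that
\[
S_n=\skn w_{n,k}^2,\qquad R_n=\skn w_{n,k}Y_k.
\]
The weights sum to zero on each block, so we may subtract $f(x+c_{n,k})$ from $Y_k$ in $R_n$. With $\omega(r)=\sup_{|t|\leq r}|f'(x+t)-f'(x)|$, the mean value theorem then gives
\begin{equation}\label{DEC}
(1+S_n)\bigl(\tn-f'(x)\bigr)=M_n+B_n-f'(x),
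\end{equation}
where
\begin{equation}\label{MB}
M_n=\skn w_{n,k}\veps_k,\qquad |B_n|\leq\skn w_{n,k}^2\,\omega(\rho_{n,k}).
\end{equation}
The first lemma says that the recursion keeps little weight far from $x$ and loses little information near $x$.

\begin{lem}\label{L-KEY}
For every design, every $n$ and every $r>0$,
\begin{equation}\label{FAR}
\skn w_{n,k}^2\,\rI_{\rho_{n,k}>r}\leq36\,(4/r)^{2\beta},
\qquad
\skn w_{n,k}^2\,\rho_{n,k}^\beta\leq12\cdot4^\beta\sqrt{S_n}.
\end{equation}
Moreover, there is a number $a_n$ with $|a_n|\leq H_{n+1}$ such that
\begin{equation}\label{NEAR}
\skn(t_k-a_n)^2\,\rI_{|t_k|\leq H_{n+1}}\leq4S_n.
\end{equation}
\end{lem}

\begin{proof}
For the first bound we may suppose $r<1$. Let $m$ be the largest index $m\leq n$ with $H_m>r/4$. Then
\[
S_m\leq4(1+S_{m-1})=4H_m^{-2\beta}\leq4(4/r)^{2\beta}.
\]
It is therefore enough to show that $\rho_{n,k}>r$ implies $k\leq m$ and $|w_{n,k}|\leq3|w_{m,k}|$.

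Consider the block of $k$ at time $n$. If it is contained in $[1,m]$, then $w_{n,k}=w_{m,k}$. If it is contained in $(m,n]$, all its points lie in $[-r/4,r/4]$ and $\rho_{n,k}\leq r/4$. Otherwise $m<n$ and the block was open after step $m$, when its mean satisfied $|\bar t_m|\leq2H_{m+1}\leq r/2$. Its later points lie in $[-r/4,r/4]$, so $|c_{n,k}|\leq r/2$. Thus $\rho_{n,k}>r$ forces $|t_k|>r$. It follows that $k\leq m$ and
\[
|w_{n,k}|\leq\tfrac32|t_k|\leq3|t_k-\bar t_m|=3|w_{m,k}|.
\]
This proves the first bound. The second follows from
\[
\skn w_{n,k}^2\rho_{n,k}^\beta=\int_0^\infty\skn w_{n,k}^2\rI_{\rho_{n,k}^\beta>s}\,ds
\leq\int_0^\infty\min\bigl(S_n,\,36\cdot16^\beta s^{-2}\bigr)ds.
\]

For \eqref{NEAR}, put $h=H_{n+1}$ and let $a_n$ be the point of $[-h,h]$ nearest to $\bar t_n$. Any $k\leq n$ with $|t_k|\leq h$ was accepted. If its block is open, then $|t_k-a_n|\leq|t_k-\bar t_n|=|w_{n,k}|$. If its block is closed, then $|c_{n,k}|>2h$ by \eqref{RESTART}, and $|t_k-a_n|\leq2h\leq2|w_{n,k}|$. Summing the squares gives \eqref{NEAR}.
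\end{proof}

The sequence $(M_n)$ need not be a martingale, since its weights depend on $n$. For a single block its strong law is a case of the theorem of \citet{LRW}. The next bound holds for any number of blocks.

\begin{lem}\label{L-MAX}
Under $(\cA_3)$, $\dE[\max_{n\leq m}M_n^2]\leq C\sigma^2S_m$ for all $m$, with an absolute constant $C$.
\end{lem}

\begin{proof}
Fix $m$ and a block at time $m$. List its weights $w_{m,k}$ in order as $y_1,y_2,\dots$, completed by zeros. Let $\bar y_l$ be the mean of $y_1,\dots,y_l$, let $y_l^*$ be the mean of their absolute values, and let $E_l$ be the sum of the first $l$ errors in the block. If $n\leq m$ and the last accepted index up to $n$ is the $l$th element of this block, then
\[
M_n=\skn w_{m,k}\veps_k-\bar y_lE_l .
\]
By Doob's inequality, the maximum over $n\leq m$ of the square of the first term has mean at most $4\sigma^2S_m$. For $2^i\leq l<2^{i+1}\leq j<2^{i+2}$ we have $|\bar y_l|\leq4y_j^*$. The inequalities of Doob and Hardy thus give
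\[
\dE\Bigl[\max_l(\bar y_lE_l)^2\Bigr]
\leq\sum_{i\geq0}4\sigma^22^{i+1}\max_{2^i\leq l<2^{i+1}}\bar y_l^{\,2}
\leq64\sigma^2\sum_j(y_j^*)^2\leq256\sigma^2\sum_jy_j^2 .
\]
The sum of these bounds over all blocks is $256\sigma^2S_m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-AS}]
Suppose that $(S_n)$ is bounded, so that $H_n$ decreases to some $h>0$. Let $a$ be a limit point of $(a_n)$. By \eqref{NEAR} and Fatou's lemma, $\sum_k(t_k-a)^2\rI_{|t_k|\leq h}<\infty$. If $a=0$, this contradicts $(\cA_1)$. If $a\neq0$, only finitely many $k$ satisfy $|t_k|\leq\min(h,|a|/2)$, which also contradicts $(\cA_1)$. Hence $S_n\to\infty$.

By \eqref{MB} and \eqref{FAR}, $|B_n|\leq\omega(r)S_n+36\,\omega(1)(4/r)^{2\beta}$ for every $r\in(0,1)$. So $B_n=o(S_n)$. Let $m_i$ be the last $n$ with $S_n\leq2^i$. By Lemma \ref{L-MAX}, the series $\sum_i4^{-i}\max_{n\leq m_i}M_n^2$ has finite mean. Its terms tend to zero a.s., so $M_n=o(S_n)$ a.s. The convergence of $\tn$ follows from \eqref{DEC}.

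For the converse, fix a smooth function $\psi$ with values in $[0,1]$, supported in $[-1,1]$ and equal to one near zero. If the series in $(\cA_1)$ converges for some $r$, then $f_1(x+t)=t\psi(t/r)$ satisfies $f_1'(x)=1$ and $\sum_kf_1(X_k)^2<\infty$. A square summable shift of an i.i.d.\ Gaussian sequence has an equivalent law. So no estimator can tend in probability to $0$ under $f=0$ and to $1$ under $f=f_1$.
\end{proof}

We turn to the Nadaraya-Watson derivative.

\begin{lem}\label{L-REG}
Let $x$ be regular. If $\varphi$ is almost everywhere continuous and $|\varphi(z)|\leq C(1+|z|)^{-2}$, then
\[
\lim_{h\to0}\int\varphi_h(x-y)\mu(dy)=g(x)\int\varphi(z)dz.
\]
Suppose that $|z|^a\varphi(z)$ satisfies the same bound, where $a>0$. If $|q(t)|\leq C|t|^a$ for all $t$ and $q(t)=o(|t|^a)$ at zero, then $\int|q(y-x)\varphi_h(x-y)|\mu(dy)=o(h^a)$.
\end{lem}

\begin{proof}
Put $\nu_h(A)=h^{-1}\mu(x-hA)$. For each bounded interval $A$, $\nu_h(A)$ tends to $g(x)$ times the length of $A$. Also $\nu_h([-r,r])\leq Cr$ for all $r,h>0$, so $\int_{|z|>r}z^{-2}\nu_h(dz)\leq C/r$. Both claims follow by splitting the integral at $|z|=r$, letting $h\to0$ and then $r\to\infty$.
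\end{proof}

Put $u_k=h_k^{-1}K(-t_k/h_k)$, $v_k=h_k^{-2}K'(-t_k/h_k)$, $F=f-f(x)$ and $F_k=F(X_k)$. For $Z_k$ equal to $1$, $F_k$ or $\veps_k$, let
\[
U_n^Z=\frac1n\skn Z_ku_k,\qquad V_n^Z=\frac1n\skn Z_kv_k,\qquad
T_n^Z=\frac{V_n^Z}{U_n^1}-\frac{U_n^ZV_n^1}{(U_n^1)^2}.
\]
Then $\fnp=T_n^F+T_n^\veps$, and $T_n^F$ depends only on the design. We shall often use that $n^{-1}\skn h_k^a\sim h_n^a/(1-a\alpha)$ when $a\alpha<1$. Since $\int K'=\int zK=0$ and $\int zK'=-1$, Lemma \ref{L-REG} gives
\begin{equation}\label{MEANS}
\dE U_n^1\to g(x),\quad h_n\dE V_n^1\to0,\quad h_n^{-1}\dE U_n^F\to0,\quad \dE V_n^F\to g(x)f'(x).
\end{equation}

\begin{lem}\label{L-CF}
Assume $(\cB_1)$, $(\cB_2)$, $(\cB_3)$ and $0<\alpha<1$. Put $s^2=\xi^2/((1+3\alpha)g(x))$. For every $\tau\neq0$,
\[
\dE\Bigl[\exp\Bigl(i\tau\sqrt{nh_n^3}\,T_n^\veps\Bigr)\Bigm|(X_k)\Bigr]\longrightarrow\exp(-\tau^2\sigma^2s^2/2)
\]
in probability, the limit being zero if $\sigma^2=\infty$.
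\end{lem}

\begin{proof}
We have $\sqrt{nh_n^3}\,T_n^\veps=\skn a_{n,k}\veps_k$, where
\[
a_{n,k}=\sqrt{h_n^3/n}\;\frac{v_k-u_kV_n^1/U_n^1}{U_n^1}.
\]
By Lemma \ref{L-REG}, the variables $U_n^1$, $h_nV_n^1$ and $n^{-1}h_n^3\skn v_k^2$ have variances $O(1/(nh_n))$. Their means tend to $g(x)$, $0$ and $\xi^2g(x)/(1+3\alpha)$. The mean of $n^{-1}h_n\skn u_k^2$ is bounded. Hence $\sum_ka_{n,k}^2\to s^2$ in probability, and $\max_k|a_{n,k}|=O_\dP((nh_n)^{-1/2})$.

The conditional expectation equals $\prod_k\chi(\tau a_{n,k})$, where $\chi$ is the characteristic function of $\veps_1$. If $\sigma^2<\infty$, we conclude from $\log\chi(z)\sim-\sigma^2z^2/2$. If $\sigma^2=\infty$, apply Fatou's lemma to $1-|\chi(z)|^2=\dE[1-\cos(z(\veps_1-\veps_2))]$. It shows that, for every $A$, $|\chi(z)|\leq e^{-Az^2}$ near zero, so the product tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-NWAS}]
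By Lemma \ref{L-CF}, for $\tau\neq0$,
\begin{equation}\label{CF}
\limsup_{n\to\infty}\Bigl|\dE\exp\Bigl(i\tau\sqrt{nh_n^3}\,\bigl(\fnp-f'(x)\bigr)\Bigr)\Bigr|\leq e^{-\tau^2\sigma^2s^2/2}<1.
\end{equation}
If $\alpha\geq1/3$, then $nh_n^3\leq1$ and \eqref{CF} rules out convergence in probability. From now on let $\alpha<1/3$, $\delta=1-2\alpha$ and $p=(1-\alpha)/\delta$.

\emph{Sufficiency.} By \eqref{MEANS} it is enough to prove, for the three choices of $Z$, that
\begin{equation}\label{SLLN}
V_n^Z-\dE V_n^Z\to0,\qquad h_n^{-1}(U_n^Z-\dE U_n^Z)\to0\qquad\text{a.s.}
\end{equation}
Let $\zeta_k$ be $v_k$ or $u_k/h_k$, so that $|\zeta_k|\leq Ch_k^{-2}$ and $\dE|\zeta_k|\leq Ch_k^{-1}$. By Kronecker's lemma with the sequences $k$ and $kh_k$, it suffices that $\sum_k(Z_k\zeta_k-\dE[Z_k\zeta_k])/k$ converges a.s. For bounded $Z$, the variances of the terms are $O(k^{3\alpha-2})$, which is summable. For $Z=\veps$, put $\Phi(z)=\min(z^2,|z|)$. Then
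\[
\sum_k\dE\,\Phi(\veps_k\zeta_k/k)\leq C\,\dE\sum_kk^{-\alpha}\Phi(\veps_1k^{-\delta})\leq C\bigl(1+\dE|\veps_1|^p\bigr).
\]
The last bound comes from splitting the sum at $k=|\veps_1|^{1/\delta}$ and using $\alpha+\delta<1<\alpha+2\delta$. For independent centered terms, this summability implies a.s.\ convergence by the three series theorem.

\emph{Necessity.} The argument for bounded $Z$ did not involve the noise. So $U_n^1\to g(x)$, $h_nV_n^1\to0$ and $T_n^F\to f'(x)$ a.s., and strong consistency forces $T_n^\veps\to0$ a.s. Put $e_n=U_n^\veps/U_n^1$. As soon as $U_{n-1}^1>0$, the definitions give
\[
T_n^\veps=\Bigl(1-\frac{u_n}{nU_n^1}\Bigr)T_{n-1}^\veps+\gamma_n(\veps_n-e_{n-1}),
\qquad \gamma_n=\frac{v_n-u_nV_n^1/U_n^1}{nU_n^1}.
\]
Hence $\gamma_n(\veps_n-e_{n-1})\to0$ a.s. Choose a bounded open interval $J$ on which $|K'|\geq c$. Almost surely, for large $n$, $-t_n/h_n\in J$ implies $|\gamma_n|\geq cn^{-\delta}$. So only finitely many of the events
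\[
\{-t_n/h_n\in J,\ |\veps_n-e_{n-1}|>n^\delta\}
\]
occur. For large $n$, their conditional probabilities given the past are at least $cn^{-\alpha}\dP(|\veps_1-\veps_2|>2n^\delta)$. L\'evy's conditional Borel-Cantelli lemma shows that these numbers are summable. Thus $\dE|\veps_1-\veps_2|^p<\infty$, and so $\dE|\veps_1|^p<\infty$.
\end{proof}

\begin{rem}\label{REND}
The proof of \eqref{SLLN} uses the design only through $\mu([x-r,x+r])\leq Cr$. For the uniform law on $[0,1]$, $x=0$ and $K=\phi$, the four limits in \eqref{MEANS} become $1/2$, $\phi(0)/(1+\alpha)$, $f'(0)\phi(0)/(1-\alpha)$ and $f'(0)/2$. This gives \eqref{ENDPOINT}.
\end{rem}

\section{Proofs of the asymptotic normality theorems}\label{AppB}

\begin{proof}[Proof of Theorem \ref{T-CLT}]
Given $\eta>0$, choose $r_0\in(0,1)$ such that $\omega(r)\leq\eta r^\beta$ for $r\leq r_0$. By \eqref{MB} and \eqref{FAR},
\[
|B_n|\leq12\cdot4^\beta\eta\sqrt{S_n}+36\,\omega(1)(4/r_0)^{2\beta}.
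\]
Since $S_n\to\infty$, we get $B_n=o(\sqrt{S_n})$. The variables $w_{n,k}\veps_k/\sqrt{S_n}$, $k\leq n$, form a martingale difference array whose conditional variances sum to $\sigma^2$. Its Lindeberg sum at level $\eta$ has mean at most
\[
\sup_k\dE\bigl[\veps_k^2\,\rI_{2|\veps_k|>\eta\sqrt{S_n}}\bigr],
\]
which tends to zero by uniform integrability. These are the hypotheses of the martingale central limit theorem \citep[Corollary 3.1]{HH}, so $M_n/\sqrt{S_n}\liml\cN(0,\sigma^2)$. By \eqref{DEC}, \eqref{CLT} holds conditionally on the design. The unconditional statement follows by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-IID}]
In both cases $x$ is a non-isolated point of the support, so $S_n\to\infty$ and $H_n\to0$ a.s. Put
\[
\underline v(r)=\min_a\dE[(t_1-a)^2\rI_{|t_1|\leq r}],\qquad \overline v(r)=\dE[t_1^2\rI_{|t_1|\leq r}].
\]
We first show that, almost surely,
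\begin{equation}\label{SANDWICH}
(1-o(1))\skn\underline v(H_k)\leq S_n\leq(1+o(1))\skn\overline v(H_k).
\end{equation}
We use the following fact \citep{Freedman}. For adapted, nonnegative, uniformly bounded variables, the partial sums and the partial sums of the conditional means a.s.\ diverge together, and their ratio then tends to one.

The upper bound follows from this fact and $S_n\leq\skn t_k^2\rI_{|t_k|\leq H_k}$. For the lower bound, consider
\[
S_n^*=\skn(t_k-\bar t_{k-1})^2\rI_{|t_k|\leq H_k}\geq S_n .
\]
Its terms have conditional means at least $\underline v(H_k)$. By \eqref{RESTART} and induction, the points of the $i$th block satisfy $|t_k|\leq2^{1-i}$. For any integer $m$, the first $m$ terms of all the blocks thus contribute at most $m\sum_{i\geq1}4^{2-i}\leq6m$ to $S_n^*$. Therefore $S_n\geq\frac m{m+1}(S_n^*-6m)$. It follows that $S_n\sim S_n^*$, which proves \eqref{SANDWICH}.

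Suppose that $\mu([x-r,x+r])\asymp r^d$. For a small fixed $\eta$, the sets $\{|t|\leq\eta r\}$ and $\{2\eta r<|t|\leq r\}$ both have mass at least $cr^d$ under the law of $t_1$. Every real $a$ is at distance at least $\eta r/2$ from one of them. So $\underline v(r)\asymp\overline v(r)\asymp r^{2+d}$, and $S_n\asymp A_n:=\skn H_k^{2+d}$. With $b=(2+d)/(2\beta)$ we have $A_n-A_{n-1}=(1+S_{n-1})^{-b}$, whence
\begin{equation}\label{INCR}
A_n^{1+b}-A_{n-1}^{1+b}\sim(1+b)(A_{n-1}/S_{n-1})^b .
\end{equation}
Summation gives $S_n\asymp n^{1/(1+b)}$, as claimed.

If $x$ is regular, then $d=1$ and $1+b=1/(1-3\alpha)$. Lemma \ref{L-REG} gives $\underline v(r)\sim\overline v(r)\sim\lambda r^3$ with $\lambda=2g(x)/3$. So $S_n\sim\lambda A_n$, and \eqref{INCR} yields $S_n^{1+b}\sim(1+b)\lambda n$. This gives the limit of $n^\alpha H_n$ and shows that $nH_n^3/S_n\to1/((1+b)\lambda)$ a.s. Now \eqref{CLTIID} follows from \eqref{CLT} and Slutsky's lemma.
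\end{proof}

\begin{proof}[Proof of Theorem \ref{T-NWCLT}, parts (i) and (ii)]
Part (i) follows from \eqref{CF}. Suppose that $\sigma^2<\infty$, and put
\[
b_n=\frac{\dE V_n^F}{\dE U_n^1}-\frac{\dE U_n^F\,\dE V_n^1}{(\dE U_n^1)^2}.
\]
By Lemma \ref{L-REG} and $|F_k|\leq C|t_k|$, the standard deviations of $U_n^1$, $U_n^F$, $V_n^F$ and $h_nV_n^1$ are $O((nh_n)^{-1/2})=O(h_n^{1+\beta})$. Together with \eqref{MEANS}, this gives $T_n^F-b_n=o_\dP(h_n^\beta)$. By Lemma \ref{L-CF}, for every $\alpha<1/3$,
\begin{equation}\label{CRIT}
\eqref{BCDCLT}\text{ holds if and only if } b_n-f'(x)=o(h_n^\beta).
\end{equation}

Now let $0<\beta<2$. If $\beta<1$ we may take $f_2=0$ in \eqref{PEANO}. The remainder there is then at most $C|t|^{1+\beta}$ for all $t$, whatever $\beta$, and Lemma \ref{L-REG} applies to it. Under the hypothesis of (ii), if $|\varphi(z)|\leq C(1+|z|)^{-3}$, then
\[
\int\varphi_h(x-y)\mu(dy)=g(x)\int\varphi(z)dz-\ell h\int z\varphi(z)dz+o(h^\beta).
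\]
Indeed, dominated convergence applies in a fixed neighborhood of $x$, and all the tails are $O(h^2)$. Take $\varphi=K$, $K'$, $zK$, $zK'$, $z^2K$, $z^2K'$ and average over $k\leq n$. Since $K$ is even, we obtain
\begin{gather*}
\dE U_n^1=g(x)+o(h_n^\beta),\qquad \dE V_n^F=g(x)f'(x)+o(h_n^\beta),\\
h_n\dE V_n^1=o(h_n^{\beta/2}),\qquad h_n^{-1}\dE U_n^F=o(h_n^{\beta/2}).
\end{gather*}
Hence $b_n-f'(x)=o(h_n^\beta)$, which proves (ii).
\end{proof}

\begin{rem}\label{R17}
For $f(y)=\sin^3(y-x)$, Lemma \ref{L-REG} gives $b_n\sim3h_n^2\int z^2K(z)dz/(1-2\alpha)$ at every regular point $x$. By \eqref{CRIT}, \eqref{BCDCLT} fails when $\alpha\leq1/7$.
\end{rem}

For part (iii), we replace the average over $k$ by an integral. Let
\[
L(z)=\int_0^1s^\alpha\phi(s^\alpha z)ds,\qquad
(\cM q)(h)=\int_0^1q(hs^{-\alpha})ds=\frac{h^{1/\alpha}}{\alpha}\int_h^\infty q(r)\frac{dr}{r^{1+1/\alpha}}.
\]
The function $L$ is a smooth, even, positive density with $|L^{(j)}(z)|\leq C_j(1+|z|)^{-1-j-1/\alpha}$. Recall that $1/\alpha=3+2\beta$. If $a<1/\alpha$, $|q(r)|\leq Cr^a$ for all $r$ and $q(r)=o(r^a)$ at zero, then $\cM q=o(h^a)$ by dominated convergence. Define
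\begin{gather*}
G(y,h)=\int L_h(y-z)\mu(dz),\qquad Q(y,h)=\int(z-y)L_h(y-z)\mu(dz),\\
W(y,h)=\int(z-y)^2(L_h)'(y-z)\mu(dz),\qquad D=Q/G.
\end{gather*}
Primes denote derivatives in $y$. We need four identities:
\begin{gather}
h\,\partial_hG=Q',\qquad g_h=G-\alpha Q',\label{ID1}\\
Q=h^2G'+2\alpha\cM(r^2G'),\qquad W=(1+1/\alpha)Q-h^2G'/\alpha+h^2Q''.\label{ID2}
\end{gather}
To check them, note that $h\partial_hL_h(t)=-L_h(t)-t(L_h)'(t)$. This gives the first identity, and also $W=Q+h\partial_hQ$. Next, $G=\cM g_r$ and $Q=\cM(r^2g_r')$, the latter because $-t\phi_r(t)=r^2(\phi_r)'(t)$. The operator $\cM$ inverts $1-\alpha h\partial_h$ on functions that are bounded as $h\to\infty$. This gives the second identity and $Q-\alpha h\partial_hQ=h^2g_h'$, hence the fourth. The third follows by applying $\cM$ to
\[
r^2g_r'=(1-\alpha r\partial_r)(r^2G')+2\alpha r^2G'.
\]

At a regular point $x$, Lemma \ref{L-REG} gives, as $h\to0$,
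\begin{equation}\label{BASIC}
G\to g(x),\qquad hG'\to0,\qquad h^2G''\to0,\qquad W=o(h).
\end{equation}
Moreover, for $|y-x|\leq h\leq1$ we have $G(y,h)\geq c$. The bound $\mu([x-r,x+r])\leq Cr$ gives $|G^{(j)}(y,h)|\leq Ch^{-j}$ and $|Q^{(j)}(y,h)|\leq Ch^{1-j}$ for $j\leq3$. Consequently
\begin{equation}\label{THIRD}
\sup_{|y-x|\leq h}\bigl(|Q'''(y,h)|+|D'''(y,h)|\bigr)=O(h^{-2}).
\end{equation}

The next lemma reduces a nonlinear condition on $\mu$ to a linear one. Its use of density points follows a classical method in differentiation theory, see \citet{SZ}.

\begin{lem}\label{L-HEAT}
Let $0<\gamma<2$. At Lebesgue almost every regular point $x$, the conditions
\[
\text{\rm(a)}\quad D'(x,h)=o(h^\gamma),\qquad\qquad \text{\rm(b)}\quad g_h(x)=g(x)+o(h^\gamma)
\]
are equivalent, and they imply $h^2|G'(x,h)|+|W(x,h)|=o(h^{1+\gamma/2})$.
\end{lem}

\begin{proof}
Put $\kappa=1-\gamma/2\in(0,1)$. Functions are evaluated at $(x,h)$ unless stated otherwise.

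\emph{Step 1: (b) is equivalent to $Q'=o(h^\gamma)$.} Under (b), $G=\cM g_r=g(x)+o(h^\gamma)$, and \eqref{ID1} gives $Q'=o(h^\gamma)$. Conversely, if $Q'=o(h^\gamma)$, integrating $h\partial_hG=Q'$ from zero gives $G=g(x)+o(h^\gamma)$. Then \eqref{ID1} gives (b).

\emph{Step 2.} Let $\Psi$ be $D'$ or $Q'$. We show that $\Psi'=o(h^{-\kappa})$ at almost every regular point at which $\Psi=o(h^\gamma)$. Apply Egorov's theorem to the functions $\sup_{h\leq1/m}h^{-\gamma}|\Psi(\cdot,h)|$. Up to a null set, the points in question are covered by countably many sets $E$ on which $\Psi=o(h^\gamma)$ uniformly. Let $x\in E$ be a regular point and a density point of $E$. Fix $\eta>0$ and put $\Delta=\eta h^{1+\gamma/2}$. For small $h$, the set $E$ meets $[x+\Delta,x+2\Delta]$. Taylor's formula between $x$ and such a point, with \eqref{THIRD}, gives
\[
|\Psi'|\leq o(h^\gamma)/\Delta+C\Delta h^{-2}=(C\eta+o(1))h^{-\kappa}.
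\]
Since $\eta$ is arbitrary, the claim follows. We now discard the two exceptional sets.

\emph{Step 3: each of (a) and (b) implies $Q''=o(h^{-\kappa})$.} For (b), this is Steps 1 and 2. Assume (a), so that $D''=o(h^{-\kappa})$. Put
\[
\Lambda(h)=1+\sup_{r\geq h}r^\kappa|G'(x,r)|,
\]
which is finite because $|G'(x,r)|\leq Cr^{-2}$. By \eqref{ID2}, $|Q|\leq Ch^{2-\kappa}\Lambda(h)$. Inserting this and \eqref{BASIC} in $Q''=D''G+2D'G'+DG''$, we find
\begin{equation}\label{BOOT}
|Q''|\leq o(1)\,h^{-\kappa}\Lambda(h).
\end{equation}
Choose $h_0$ such that the factor $o(1)$ is at most $\kappa/2$ for $h\leq h_0$. We have $h\partial_hG'=Q''$, and $\Lambda$ is nonincreasing. So, for $h\leq r\leq h_0$,
\[
|G'(x,r)|\leq|G'(x,h_0)|+\tfrac12r^{-\kappa}\Lambda(h).
\]
Hence $\Lambda(h)\leq\Lambda(h_0)+\Lambda(h)/2$. Thus $\Lambda$ is bounded, and \eqref{BOOT} proves the claim.

\emph{Step 4.} Suppose that $Q''=o(h^{-\kappa})$. Integrating $h\partial_hG'=Q''$ gives $G'=o(h^{-\kappa})$. By \eqref{ID2}, $Q$ and $W$ are $o(h^{2-\kappa})$, and $2-\kappa=1+\gamma/2$. Finally,
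\[
Q'-GD'=QG'/G=o(h^{2-2\kappa})=o(h^\gamma).
\]
By Step 1, each of (a) and (b) then implies the other.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-NWCLT}, part (iii)]
Let $\tau=h^{-1/\alpha}$ and $n=\lfloor\tau\rfloor$, so that $h_n\sim h$ and $L_h=\tau^{-1}\int_0^\tau\phi_{s^{-\alpha}}ds$. For $j=0,1$, the function $s\mapsto(\phi_{s^{-\alpha}})^{(j)}(t)$ is bounded by $Cs^{\alpha(1+j)}$, and its derivative by $Cs^{\alpha(1+j)-1}$, uniformly in $t$. Comparing the sum with the integral gives
\[
\sup_t\Bigl|\frac1n\skn(\phi_{h_k})^{(j)}(t)-(L_h)^{(j)}(t)\Bigr|\leq\frac{C}{nh^{1+j}}=O(h^{2+2\beta-j}).
\]
Since $F$ is bounded, it follows that $b_n=b(h)+O(h^{1+2\beta})$, where
\[
b(h)=\frac1G\int F(z)(L_h)'(x-z)\mu(dz)-\frac{G'}{G^2}\int F(z)L_h(x-z)\mu(dz).
\]
By \eqref{CRIT}, \eqref{BCDCLT} is therefore equivalent to $b(h)-f'(x)=o(h^\beta)$.

The expression $b(h)$ is linear in $F$. It equals $1+D'$ for $F(z)=z-x$, and $W/G+O(h^2|G'|)$ for $F(z)=(z-x)^2$. By Lemma \ref{L-REG}, the remainder in \eqref{PEANO} contributes $o(h^\beta)$. Thus
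\begin{equation}\label{BIAS}
b(h)-f'(x)=f'(x)D'+O\bigl(|W|+h^2|G'|\bigr)+o(h^\beta).
\end{equation}
Define $\gamma_1=\min(\beta,1)$ and $\gamma_{i+1}=\min(\beta,1+\gamma_i/2)$. As $\beta<2$, this sequence reaches $\beta$ after finitely many steps. Remove the null sets of Lemma \ref{L-HEAT} for these exponents. They depend only on $\mu$ and $\alpha$.

If \eqref{HEAT} holds, Lemma \ref{L-HEAT} with $\gamma=\beta$ shows that the right side of \eqref{BIAS} is $o(h^\beta)$. Conversely, suppose that the left side is $o(h^\beta)$. Since $f'(x)\neq0$, \eqref{BASIC} and \eqref{BIAS} give $D'=o(h^{\gamma_1})$. If $D'=o(h^{\gamma_i})$, then Lemma \ref{L-HEAT} and \eqref{BIAS} give $D'=o(h^{\gamma_{i+1}})$. Hence $D'=o(h^\beta)$, and Lemma \ref{L-HEAT} yields \eqref{HEAT}.
\end{proof}

\section{Proof of the optimality theorem}\label{AppC}

\begin{proof}[Proof of Theorem \ref{T-OPT}]
Here $0<\beta\leq1$. For $f\in\cH_\beta$ we have $\omega(r)\leq r^\beta$, so $|B_n|\leq48\sqrt{S_n}$ by \eqref{MB} and \eqref{FAR}. The variable $M_n$ is centered with variance $\sigma^2S_n$. By \eqref{DEC} and the Cauchy-Schwarz inequality,
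\[
\dE\bigl[(\tn-f'(x))^2\bigr]\leq\frac{(1+48\sqrt{S_n})^2+\sigma^2S_n}{(1+S_n)^2}\leq\frac{1+48^2+\sigma^2}{1+S_n}.
\]

For the lower bound, put $h=H_{n+1}$, so that $h^{2\beta}=1/(1+S_n)$. Take $a_n$ from Lemma \ref{L-KEY} and $\psi$ from the proof of Theorem \ref{T-AS}. Let $f_0=0$ and
\[
f_1(x+t)=\eta h^\beta(t-a_n)\psi(t/h).
\]
Then $f_1'(x)=\eta h^\beta$. Since $|a_n|\leq h$, we have $|f_1'|\leq C\eta h^\beta$ and $|f_1''|\leq C\eta h^{\beta-1}$ with an absolute constant $C$. Hence
\[
|f_1'(y)-f_1'(z)|\leq2C\eta h^\beta\min(1,|y-z|/h)\leq2C\eta|y-z|^\beta,
\]
and $f_1\in\cH_\beta$ for a small absolute $\eta>0$. By \eqref{NEAR},
\[
\skn f_1(X_k)^2\leq4\eta^2h^{2\beta}S_n\leq4\eta^2 .
\]
So the Kullback-Leibler divergence between the laws of $(Y_1,\dots,Y_n)$ under $f_1$ and $f_0$ is at most $2\eta^2/\sigma^2$. Between two laws with divergence at most $\Delta$, every test has an error probability at least $e^{-\Delta}/4$ under one of them \citep[Theorem 2.2]{Tsybakov}. Under $f_0$ or $f_1$, any estimator therefore errs by at least $\eta h^\beta/2$ with probability at least $e^{-2\eta^2/\sigma^2}/4$. This gives the lower bound with $c=\eta^2e^{-2\eta^2/\sigma^2}/16$.
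\end{proof}

\begin{thebibliography}{99}

\bibitem[Bercu et al.(2016)]{BCD}
Bercu, B., Capderou, S. and Durrieu, G. (2016). Nonparametric estimation of the derivative of the regression function: application to sea shores water quality. arXiv:1606.06033. Revised version in \emph{Stat. Inference Stoch. Process.} 22 (2019).

\bibitem[Bercu et al.(2019)]{BCD2}
Bercu, B., Capderou, S. and Durrieu, G. (2019). A nonparametric statistical procedure for the detection of marine pollution. \emph{J. Appl. Stat.} 46, 119--140.

\bibitem[Bouzebda and Slaoui(2023)]{BS}
Bouzebda, S. and Slaoui, Y. (2023). Nonparametric recursive estimation for multivariate derivative functions by stochastic approximation method. \emph{Sankhya A} 85, doi:10.1007/s13171-021-00272-1.

\bibitem[Donoho(1994)]{Donoho}
Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.

\bibitem[Freedman(1973)]{Freedman}
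Freedman, D. (1973). Another note on the Borel-Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Ann. Probab.} 1, 910--925.

\bibitem[Ga\"iffas(2005)]{Gaiffas}
Ga\"iffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. \emph{Math. Methods Statist.} 14, 1--27.

\bibitem[Greblicki and Pawlak(1987)]{GP}
Greblicki, W. and Pawlak, M. (1987). Necessary and sufficient consistency conditions for a recursive kernel regression estimate. \emph{J. Multivariate Anal.} 23, 67--76.

\bibitem[Guerre(2000)]{Guerre}
Guerre, E. (2000). Design adaptive nearest neighbor regression estimation. \emph{J. Multivariate Anal.} 75, 219--244.

\bibitem[Hall and Heyde(1980)]{HH}
Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[Huang et al.(2014)]{HCW}
Huang, Y., Chen, X. and Wu, W. B. (2014). Recursive nonparametric estimation for time series. \emph{IEEE Trans. Inform. Theory} 60, 1301--1312.

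\bibitem[Lai et al.(1979)]{LRW}
Lai, T. L., Robbins, H. and Wei, C. Z. (1979). Strong consistency of least squares estimates in multiple regression II. \emph{J. Multivariate Anal.} 9, 343--361.

\bibitem[Li(1984)]{Li}
Li, K.-C. (1984). Regression models with infinitely many parameters: consistency of bounded linear functionals. \emph{Ann. Statist.} 12, 601--611.

\bibitem[Sacks and Ylvisaker(1978)]{SY}
Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. \emph{Ann. Statist.} 6, 1122--1137.

\bibitem[Schafgans and Zinde-Walsh(2026)]{SZW}
Schafgans, M. and Zinde-Walsh, V. (2026). Multivariate kernel regression in vector and product metric spaces. arXiv:2601.03750.

\bibitem[Stein and Zygmund(1964)]{SZ}
Stein, E. M. and Zygmund, A. (1964). On the differentiability of functions. \emph{Studia Math.} 23, 247--283.

\bibitem[Tsybakov(2009)]{Tsybakov}
Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

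\bibitem[Vilar-Fern\'andez and Vilar-Fern\'andez(1998)]{VV}
Vilar-Fern\'andez, J. A. and Vilar-Fern\'andez, J. M. (1998). Recursive estimation of regression functions by local polynomial fitting. \emph{Ann. Inst. Statist. Math.} 50, 729--754.

\bibitem[Welford(1962)]{Welford}
Welford, B. P. (1962). Note on a method for calculating corrected sums of squares and products. \emph{Technometrics} 4, 419--420.

\end{thebibliography}

\end{document}
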